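# The Frequencies Created by Node-Variant Graph Filters on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-variant graph filters (NVGFs) have been proposed as linear substitutes for activation functions, on the grounds that they create frequencies and that their taps can shape what is created. We ask how much shaping is possible. On a random regular graph with $N$ nodes, we obtain an asymptotic closed form for the energy that an NVGF moves from one band to another. It holds simultaneously for all filters of order $K$ with bounded responses if and only if $K=o(N)$. In this range the created content is broadband: up to explicit and optimal constants, each band receives a share proportional to its number of eigenvalues. We also identify the part of the output spectrum of an activation function that these filters cannot reproduce. It is a single spectral line, which for Gaussian inputs carries a fraction $2/\pi$ of the energy created by a ReLU.

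## 1. Introduction

A graph convolution scales each frequency of its input separately, so it cannot move information between frequencies. In a graph neural network (GNN), that task falls to the activation functions. Following Mallat [1], the stability theory of GNNs credits them with carrying content from bands where selective filters are unstable to bands where they are stable [2].

Gama, Anderson and Sojoudi [3] observed that node-variant graph filters (NVGFs) also create frequencies, although they are linear. They computed the frequency response of an NVGF and argued that the created frequencies can be selected by designing or learning the taps. For an input with one frequency this is true, since a filter of order zero can send an eigenvector with no zero entries to any signal. A layer of a GNN, however, must process whole bands with one set of taps.

This paper asks whether an NVGF can choose where the energy of a band goes. On a cycle it can, by modulation. On a typical regular graph it cannot, unless its order is proportional to the number of nodes. Our contributions are the following.

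**(C1)** We compute the band-to-band energy transfer of every bounded NVGF of order $o(N)$ on a random regular graph, and prove that this range of orders is sharp (Theorem 2).

**(C2)** We show that the created content is white up to optimal constants, which tend to one as the degree grows (Corollary 3 and Proposition 4).

**(C3)** We determine which part of the spectrum created by an activation function is available to NVGFs. The missing part lies on the constant eigenvector, to which order $K$ can deliver energy $\Theta((K+1)/N)$ (Proposition 5 and Theorem 6).

**(C4)** We show that, for moving energy between bands, learned taps improve on random signs by at most a constant factor (Corollary 7).

All proofs are in the appendices.

**Related work.** NVGFs are introduced in [4], where order $N-1$ is shown to implement any linear map if the eigenvalues are distinct and the eigenvectors have no zero entries. Their frequency-domain algebra is studied in [3], [5] and their stability in [3], [6]. These works do not determine which spectra can be created at lower orders.

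The closest results concern quantum ergodicity [7] and quantum mixing [8] on graphs. Bordenave, Letrouit and Sabri [8] show, for a wide class of graphs, that a centered bounded operator of fixed range moves a vanishing share of energy between shrinking spectral windows. This is a qualitative, fixed-order form of our upper bound. Here we obtain the exact transfer, optimal bounds on both sides, and the full range of orders. That range extends far beyond the $O(\log N)$ diameter of the graph, so the filters need not be local.

The kernel in our formula comes from the known product formula for spherical functions on a tree [9], and it also appears as a triple-product local factor [10]. The analytic input is an averaged resolvent estimate. The entrywise local laws of [11], [12] would cost a polylogarithmic factor in $K$, so we prove the estimate directly, using the edge-resampling idea of [11]. The recent proofs of bulk universality [13], [14] also work at the scale of the eigenvalue spacing. We do not use them, and we claim no priority for this auxiliary estimate.

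## 2. Node-Variant Graph Filters on Regular Graphs

Fix $d\ge3$ and set $q=d-1$ and $t=q^{-1/2}$. Let $S$ be the adjacency matrix of a uniformly random simple $d$-regular graph on $N$ nodes. The Laplacian and the usual normalizations are affine functions of $S$, so they give the same filters. Write $d=\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues and $\mathbf v_1=\mathbf 1/\sqrt N,\dots,\mathbf v_N$ for orthonormal eigenvectors.

The expected number of cycles of each fixed length is bounded [15]. Hence the eigenvalue distribution converges in probability to the Kesten–McKay law [16]
$$d\kappa(\lambda)=\kappa(\lambda)\,d\lambda,\qquad \kappa(\lambda)=\frac{d\sqrt{4q-\lambda^2}}{2\pi(d^2-\lambda^2)}\quad\text{on }\Sigma=[-2\sqrt q,2\sqrt q].$$
By Friedman's theorem [17], for each $\varepsilon>0$ we have $\max_{j\ge2}|\lambda_j|\le2\sqrt q+\varepsilon$ with probability tending to one.

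An NVGF of order $K$ is a matrix
$$H=\sum_{k=0}^K\operatorname{diag}(\mathbf h^{(k)})S^k .$$
The response of node $x$ is $h_x(\lambda)=\sum_k[\mathbf h^{(k)}]_x\lambda^k$, so row $x$ of $H$ is row $x$ of $h_x(S)$. We collect the responses in a vector $\mathbf h(\lambda)\in\mathbb R^N$.

Let $\mathcal H_K$ be the set of NVGFs of order at most $K$ with $|h_x|\le1$ on $[-d,d]$ for every $x$. This is the usual normalization of the peak response (see, e.g., [6]). The taps may depend on the graph in any way.

For intervals $I$ and $J$ with spectral projections $P_I$ and $P_J$, define the *energy transfer*
$$T_H(I,J)=\frac1N\|P_JHP_I\|_F^2=\frac1N\sum_{\lambda_i\in I}\sum_{\lambda_j\in J}(\mathbf v_j^{\mathsf T}H\mathbf v_i)^2 .$$
This is the expected output energy per node in band $J$ when the input is white noise restricted to band $I$. That input has energy $\kappa(I)+o(1)$ per node. The numbers $\mathbf v_j^{\mathsf T}H\mathbf v_i$ are the entries of the frequency response matrix in [3, Prop. 1]. For $H\in\mathcal H_K$ each row has norm at most one, so $T_H\le1$.

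## 3. Frequency Analysis

The spherical polynomials are defined by $\phi_0=1$, $\phi_1=\lambda/d$ and
$$\lambda\phi_r=\phi_{r-1}+q\phi_{r+1}\qquad(r\ge1).$$
Put $n_0=1$ and $n_r=dq^{r-1}$. We use the following standard facts [18]:

- The matrix $n_r\phi_r(S)$ counts non-backtracking walks of length $r$, and $\phi_r(d)=1$.
- The polynomials are orthogonal, with $\int\phi_r\phi_s\,d\kappa=\delta_{rs}/n_r$.
- On the infinite $d$-regular tree, the entry of $F(S)$ between nodes at distance $r$ is $\int F\phi_r\,d\kappa$.

Frequency creation is governed by the symmetric kernel
$$\Phi(\lambda,\mu,\nu)=\sum_{r\ge0}n_r\,\phi_r(\lambda)\phi_r(\mu)\phi_r(\nu).$$
Its closed form is known [9], [10], and we include a short derivation.

**Proposition 1 (Creation kernel).** *The series converges locally uniformly for $\lambda,\mu\in\Sigma$ and $|\nu|<d$. Write $\lambda,\mu,\nu$ as $\sqrt q\,(z_i+1/z_i)$ for $i=1,2,3$. Then*
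$$\Phi(\lambda,\mu,\nu)=\frac{d-2}{d^2q^5}\cdot\frac{(d^2-\lambda^2)(d^2-\mu^2)(d^2-\nu^2)}{\prod_{\pm,\pm,\pm}\big(1-t\,z_1^{\pm1}z_2^{\pm1}z_3^{\pm1}\big)}>0,\tag{1}$$
$$\int\phi_r(\mu)\,\Phi(\lambda,\mu,\nu)\,d\kappa(\mu)=\phi_r(\lambda)\phi_r(\nu).\tag{2}$$
*The maximum and minimum of $\Phi$ on $\Sigma^3$ are*
$$\Phi_\pm=\frac{(1\pm t)^7}{(1+t^2)^2(1\mp t)}=1\pm\frac8{\sqrt d}+O(1/d).$$

By (2) with $r=0$, the measure $\Phi(\lambda,\cdot,\nu)\,d\kappa$ is a probability distribution. It describes where input frequency $\lambda$ is sent by taps that vary over the graph at frequency $\nu$.

To state this precisely, split the responses into their mean and the spectrum of their fluctuation:
$$\bar h(\lambda)=\frac1N\sum_xh_x(\lambda),\qquad \sigma_\lambda=\frac1N\sum_{j\ge2}\big(\mathbf v_j^{\mathsf T}\mathbf h(\lambda)\big)^2\delta_{\lambda_j}.$$
The total mass of $\sigma_\lambda$ is the variance of $h_x(\lambda)$ across nodes. On the event $\max_{j\ge2}|\lambda_j|<d$, whose probability tends to one, define
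$$\widehat T_H(I,J)=\int_{I\cap J}\bar h^2\,d\kappa+\int_I\int_J\int\Phi(\lambda,\mu,\nu)\,d\sigma_\lambda(\nu)\,d\kappa(\mu)\,d\kappa(\lambda).\tag{3}$$

**Theorem 2 (Energy transfer of NVGFs).** *Let $K=K(N)$. Then*
$$\sup_{H\in\mathcal H_K}\ \sup_{I,J}\ \big|T_H(I,J)-\widehat T_H(I,J)\big|\longrightarrow0\quad\text{in probability}$$
*if and only if $K/N\to0$.*

The first term of (3) is the action of the convolution $\bar h(S)$, which leaves each frequency in place. The second is the created content. The taps enter it only through the nonnegative weights $\sigma_\lambda$, so their contributions cannot cancel in an unwanted band.

**Corollary 3 (Created content is broadband).** *Let $K=o(N)$ and $W_H(I)=\int_I\sigma_\lambda(\mathbb R)\,d\kappa(\lambda)$. Then*
$$\Phi_-\,\kappa(J)\,W_H(I)-o(1)\ \le\ T_H(I,J)-\int_{I\cap J}\bar h^2\,d\kappa\ \le\ \Phi_+\,\kappa(J)\,W_H(I)+o(1),$$
*where $o(1)$ tends to zero in probability, uniformly in $H\in\mathcal H_K$, $I$ and $J$.*

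Here $W_H(I)$ is the total energy created from band $I$. A filter that creates a nonvanishing amount of energy therefore creates it throughout $\Sigma$. For $d=101$, each band receives between $0.42$ and $2.13$ times the share it would receive from white noise.

The freedom that (3) leaves for a given input frequency is already available at order zero.

**Proposition 4 (Attainable weights).** *Let $w$ be a fixed polynomial, let $\boldsymbol\xi$ have independent uniform signs, and let $H=\operatorname{diag}(w(S)\boldsymbol\xi)$. The taps are bounded independently of $N$. In probability, $\bar h\to0$ and $\sigma_\lambda\to w^2\kappa$ weakly.*

Measures of the form $w^2\kappa$ approximate every finite measure on $\Sigma$. Rescale $H$ into $\mathcal H_0$, and concentrate $I$, $J$ and $w^2\kappa$ near the three coordinates of an extremum of $\Phi$. This shows that neither constant in Corollary 3 can be improved.

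## 4. Comparison with Activation Functions

For finite measures $\tau$ and $\sigma$ on $\Sigma$, let $\tau*\sigma$ be the measure whose density with respect to $\kappa$ is $\iint\Phi(\lambda,\cdot,\nu)\,d\tau(\lambda)\,d\sigma(\nu)$.

Consider the stationary input $\mathbf s=w(S)\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian and $w$ is a fixed polynomial such that $\tau=w^2\kappa$ has mass one. The *output spectrum* of a map $f$ is the measure $N^{-1}\sum_j\mathbb E_{\boldsymbol\xi}(\mathbf v_j^{\mathsf T}f(\mathbf s))^2\,\delta_{\lambda_j}$.

**Proposition 5 (Spectrum of an activation).** *Let $\rho$ be a Lipschitz pointwise activation, with coefficients $\rho_n$ in the orthonormal Hermite basis. Its output spectrum converges weakly in probability to*
$$\rho_0^2\,\delta_d+\rho_1^2\,\tau+\tau*\sigma,\qquad \sigma=\sum_{n\ge2}\rho_n^2\,\tau^{*(n-1)}.\tag{4}$$

The matrix $Hw(S)$ is an NVGF with responses $h_xw$, so Theorem 2 applies to it after rescaling. By Proposition 4, an order-zero filter with mean tap $\rho_1$ and weights close to $\sigma$ reproduces the last two terms of (4) to any accuracy in the weak topology. For an odd activation, this is the whole spectrum.

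The remaining term is a line at the constant eigenvector. For the ReLU, $\rho_0^2=1/(2\pi)$, $\rho_1^2=1/4$ and $\sum_n\rho_n^2=1/2$, so the line carries a fraction $2/\pi$ of the created energy. Its amplitude is proportional to that of the input, which allows a subsequent averaging filter to measure the strength of a band. A fixed offset, such as the one in the estimator of [3, Sec. 4], cannot provide this information.

The largest energy that an NVGF can deliver to this frequency from a white input is
$$D_K=\sup_{H\in\mathcal H_K}\frac1N\|H^{\mathsf T}\mathbf v_1\|^2 .$$

**Theorem 6 (Cost of the missing line).** *There is $c=c(d)>0$ such that, for all large $N$ and all $0\le K\le N$,*
$$c\,\frac{K+1}N\le\mathbb E\,D_K\le\frac{2K+1}N .$$
*The upper bound holds for $D_K$ on every $d$-regular graph.*

A rectifier places a fixed share of its output energy on the constant eigenvector with no communication. For an NVGF, the number of exchanges needed to do so is of order $N$.

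## 5. Consequences for Graph Neural Network Architectures

In the architectures of [3], each NVGF lies between graph convolutions. One might hope that these convolutions supply the missing selectivity. They can discard unwanted content, but at unit gain they cannot increase what reaches the target band.

**Corollary 7 (Conversion efficiency).** *Let $K=o(N)$. Consider $B=g_2(S)Hg_1(S)$, where $H\in\mathcal H_K$ and $g_1,g_2$ have any order and are bounded by one on $[-d,d]$. Uniformly over these choices and over disjoint intervals $I$ and $J$,*
$$T_B(I,J)\le\Phi_+\,\kappa(I)\,\kappa(J)+o(1)$$
*in probability. A diagonal matrix of independent random signs achieves $\kappa(I)\kappa(J)+o(1)$.*

The fraction of a band that can be delivered to a narrow target is thus proportional to the size of the target. On a cycle, in contrast, the taps $\cos(\theta x)$ deliver a quarter of the energy of an arbitrarily narrow band to each of two shifted copies.

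## 6. Conclusion

On a random regular graph, an NVGF of sublinear order can control how much energy it creates from each band, but it has little control over where that energy goes. The possible destinations are the mixtures of the kernel (1), and this description fails exactly when the order becomes linear in $N$. The mixtures include the spectra created by activation functions on Gaussian inputs, except for the line at the constant eigenvector.

The errors in our results are additive and relative to the peak response, so the results do not constrain bands containing $o(N)$ eigenvalues. They also concern a single NVGF. How the conversion efficiency grows along a cascade of NVGFs remains open.

## Appendix A. The Creation Kernel

*Proof of Proposition 1.* For $\lambda=\sqrt q(z+1/z)$, solving the recurrence gives
$$\phi_r(\lambda)=t^r\big(A(z)z^r+A(1/z)z^{-r}\big),\qquad A(z)=\frac{z-t^2/z}{(1+t^2)(z-1/z)}.$$
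Equivalently, $\phi_r=t^r(U_r-t^2U_{r-2})/(1+t^2)$ with $U_r=(z^{r+1}-z^{-r-1})/(z-z^{-1})$. This is a symmetric Laurent polynomial with nonnegative coefficients. Hence
$$|\phi_r(\lambda)|\le\phi_r(2\sqrt q)\max(|z|,1/|z|)^r,\qquad \phi_r(2\sqrt q)\le\min\{1,(r+1)t^r\}.\tag{5}$$
Since $|\nu|<d$ means $t<|z_3|<1/t$, the series converges locally uniformly. Orthogonality then gives (2).

Take generic $z_1,z_2$ on the unit circle. Then $\phi_r(\lambda)\phi_r(\mu)=q^{-r}\sum_sw_ss^r$, where $s$ runs over the four values $z_1^{\pm1}z_2^{\pm1}$ and the weights $w_s=A(z_1^{\pm1})A(z_2^{\pm1})$ sum to one. The recurrence gives
$$\sum_r\phi_r(\nu)s^r=\frac{q-s\nu/d}{q-\nu s+s^2},\qquad\text{and therefore}\qquad \Phi=\frac1q\sum_sw_s\frac{q^2-s^2}{q-\nu s+s^2}.$$

Let $D$ be the eightfold product in (1), so that $D=\prod_s(q-\nu s+s^2)/q^4$. Then $D\Phi$ is a polynomial in $\nu$ of degree at most three. Its cubic coefficient is proportional to $\sum_sw_s(q^2/s-s)$. This vanishes, because $\sum_\pm A(z^{\pm1})z^{\mp1}=t^2\sum_\pm A(z^{\pm1})z^{\pm1}$.

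At $\nu=d$, the rational expression for $\Phi$ equals $\sum_sw_s(1+t^2s)/(1-s)$. The terms $s=z_1z_2$ and $s=1/(z_1z_2)$ add up to
$$\frac{t^6-1-(t^2-t^4)\big(1+(z_1+1/z_1)(z_2+1/z_2)\big)}{(1+t^2)^2(z_1-1/z_1)(z_2-1/z_2)}.$$
The other two terms are obtained by $z_2\mapsto1/z_2$, which reverses the sign. Thus $D\Phi$ vanishes at $\nu=d$. By the symmetry $(\lambda,\nu)\mapsto(-\lambda,-\nu)$, it also vanishes at $\nu=-d$.

It follows that $D\Phi/(d^2-\nu^2)$ does not depend on $\nu$. Symmetry in the three variables now gives (1) up to a constant. The constant is fixed by $\Phi(0,0,0)=1-t^2$, which follows from $\phi_{2j}(0)=(-1/q)^j$ and $\phi_{2j+1}(0)=0$. The factors of $D$ are nonzero and occur in conjugate pairs, so $\Phi>0$.

By (5), the maximum on $\Sigma^3$ is attained at $z_1=z_2=z_3=1$. At $z_1=z_2=1$, $z_3=-1$, the numerator of (1) is smallest and $D$ attains its upper bound $(1+t)^8$. Evaluating at these two points gives $\Phi_\pm$. ∎

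## Appendix B. Energy Transfer of Node-Variant Graph Filters

Write $\langle X_{xy}\rangle_r$ for the average over the $Nn_r$ non-backtracking walks of length $r$, where $x$ and $y$ are the endpoints. Each endpoint is uniformly distributed, and
$$\langle X_{xy}\rangle_r=\frac1N\sum_{x,y}\phi_r(S)_{xy}X_{xy}.$$
For such a walk, let
$$\operatorname{err}_{xy}(V)=\sup_F\Big|F(S)_{xy}-\int F\phi_r\,d\kappa\Big|,$$
where $F:\mathbb R\to[-1,1]$ ranges over continuous functions of total variation at most $V$. The following lemma is proved in Appendix D.

**Lemma 8.** *Fix $r$. If $V\ge1$ and $V/N\to0$, then $\mathbb E\langle\operatorname{err}_{xy}(V)\rangle_r\to0$.*

*Proof of Theorem 2.* Suppose that $K=o(N)$. Regard $T_H$ and $\widehat T_H$ as measures on $[-d,d]^2$, each of mass at most one. Fix $\ell,r\ge0$ and let $f(\lambda,\mu)=(\lambda/d)^\ell\phi_r(\mu)$. Since row $x$ of $H$ is row $x$ of $h_x(S)$,
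$$\int f\,dT_H=\frac1N\operatorname{tr}\big[\phi_r(S)H(S/d)^\ell H^{\mathsf T}\big]=\big\langle F_{xy}(S)_{xy}\big\rangle_r,\qquad F_{xy}=(\lambda/d)^\ell h_xh_y .$$

The polynomial $F_{xy}$ is bounded by one on $[-d,d]$ and has degree at most $2K+\ell$. Extended by constants outside that interval, it has variation at most $2(2K+\ell)$. By Lemma 8, in probability and uniformly in $H$,
$$\int f\,dT_H=\int(\lambda/d)^\ell\phi_r(\lambda)\,\langle h_x(\lambda)h_y(\lambda)\rangle_r\,d\kappa(\lambda)+o(1).$$
Moreover,
$$\langle h_x(\lambda)h_y(\lambda)\rangle_r=\frac1N\mathbf h(\lambda)^{\mathsf T}\phi_r(S)\mathbf h(\lambda)=\bar h(\lambda)^2+\int\phi_r\,d\sigma_\lambda .$$
By (2), the main term is therefore $\int f\,d\widehat T_H$. These test functions span all polynomials, so the uniform convergence extends to each continuous $f$.

By Friedman's theorem, with probability tending to one, both marginals of every $\widehat T_H$ have densities bounded by a constant $C(d)$. Given $\varepsilon>0$, there is a finite family of continuous functions with values in $[0,1]$ such that the indicator of any rectangle lies between two of them that differ only within $\varepsilon$ of its boundary. Their $\widehat T_H$-integrals differ by $O(\varepsilon)$. This gives uniformity in $I$ and $J$.

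Conversely, suppose that $K/N$ is bounded below along a subsequence. Always $\widehat T_H(\mathbb R,\{d\})=0$, whereas $\sup_HT_H(\mathbb R,\{d\})\ge D_K$. By Theorem 6 and monotonicity in $K$, $\mathbb ED_K$ is bounded below along the subsequence. Since $D_K\le1$, it cannot tend to zero in probability. ∎

*Proof of Corollary 3.* By Friedman's theorem and the continuity of $\Phi$, the kernel in (3) lies between $\Phi_--o(1)$ and $\Phi_++o(1)$ on the region of integration. Apply Theorem 2. ∎

*Proof of Proposition 4.* If $w=\sum_kw_k\lambda^k$, the taps are bounded by $\sum_k|w_k|d^k$. The $\ell$th moment of $\bar h^2\delta_d+\sigma_\lambda$ is $N^{-1}\boldsymbol\xi^{\mathsf T}S^\ell w(S)^2\boldsymbol\xi$. Given $S$, its variance is $O(1/N)$ and its mean is $N^{-1}\operatorname{tr}S^\ell w(S)^2$, which tends to $\int\lambda^\ell w^2\,d\kappa$. So this measure converges to $w^2\kappa$. The limit has no mass near $d$, which forces $\bar h\to0$. ∎

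*Proof of Corollary 7.* The convolutions are contractions that commute with the spectral projections, so $T_B\le T_H$. Apply Corollary 3 with $W_H(I)\le\kappa(I)$. For random signs, use Theorem 2, Proposition 4 with $w=1$, and $\int\Phi(\lambda,\mu,\nu)\,d\kappa(\nu)=1$. ∎

## Appendix C. Activation Functions and the Constant Eigenvector

*Proof of Proposition 5.* The integral of $\phi_r$ against the output spectrum is $\langle\mathbb E_{\boldsymbol\xi}\,\rho(s_x)\rho(s_y)\rangle_r$, and the averaged terms are bounded. All but a vanishing fraction of the walks are far from short cycles. For those walks, $s_x$ and $s_y$ have the same covariance matrix as on the tree: unit variances and correlation $\theta_r=\int\phi_r\,d\tau$.

By Mehler's formula, the average tends to $\sum_n\rho_n^2\theta_r^n$. By (2), $\int\phi_r\,d\tau^{*n}=\theta_r^n$. Since $\phi_r(d)=1$, the limit equals the integral of $\phi_r$ against (4). The $\phi_r$ span all polynomials, which gives weak convergence. ∎

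*Proof of Theorem 6.* For the upper bound, expand $h_x=\sum_kc_{xk}\mathsf T_k(\lambda/d)$ in Chebyshev polynomials. Parseval's identity gives $c_{x0}^2+\frac12\sum_{k\ge1}c_{xk}^2\le1$. By Cauchy–Schwarz, for every vector $\mathbf s$,
$$[H\mathbf s]_x^2\le s_x^2+2\sum_{k=1}^K[\mathsf T_k(S/d)\mathbf s]_x^2 .$$
Summing over $x$ gives $\|H\|^2\le2K+1$, and hence $D_K\le(2K+1)/N$.

For the lower bound, put $n=K+1$ and $\mathsf F(\theta)=\big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\big)^2$. Define polynomials of degree at most $K$ by
$$w_\ell(d\cos\theta)=\tfrac12\big[\mathsf F(\theta-2\pi\ell/n)+\mathsf F(\theta+2\pi\ell/n)\big],\qquad0\le\ell<n .$$
On $[-d,d]$ they are nonnegative and sum to one, and $\int w_\ell\,d\kappa\le C/n$. At each point, one of them is at least $2/\pi^2>1/5$.

Let $\mathcal A_x$ be the set of $\ell$ with $\|w_\ell(S)\mathbf e_x\|^2\ge1/(100n)$, and let $F=\sum_{\ell\in\mathcal A_x}w_\ell$. Since $w_\ell^2\le w_\ell$,
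$$\frac1{25}\le\sum_\ell\|w_\ell(S)\mathbf e_x\|^2\le\frac1{100}+F(S)_{xx}\le\frac1{100}+\frac{C|\mathcal A_x|}n+\operatorname{err}_{xx}(2n).$$
By Lemma 8, there is $\alpha>0$ such that the last term has mean at most $1/100$ whenever $n\le\alpha N$. For such $n$ we get $\mathbb E\sum_x|\mathcal A_x|\ge cNn$, and therefore
$$\mathbb E\sum_{x,\ell}\|w_\ell(S)\mathbf e_x\|\ge cN\sqrt n .\tag{6}$$

Draw a standard Gaussian vector $\boldsymbol\xi$ and choose the responses
$$h_x=\sum_\ell\operatorname{sign}\big([w_\ell(S)\boldsymbol\xi]_x\big)\,w_\ell .$$
They define a filter $H\in\mathcal H_K$, and
$$\sum_{x,\ell}\big|[w_\ell(S)\boldsymbol\xi]_x\big|=\mathbf 1^{\mathsf T}H\boldsymbol\xi\le N\sqrt{D_K}\,\|\boldsymbol\xi\| .$$
Average over $\boldsymbol\xi$, on which $D_K$ does not depend, and then over the graph. With (6), this gives $\mathbb E\sqrt{D_K}\ge c\sqrt{n/N}$. Jensen's inequality proves the claim for $n\le\alpha N$. Larger $n$ follow by monotonicity, after decreasing $c$. ∎

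## Appendix D. Spectral Measures Above the Eigenvalue Spacing

Let $z=E+\mathrm i\eta$ with $\eta>0$, and let $G=(S-z)^{-1}$. Define $m$ and $g$ by
$$m=-\frac1{z+qm},\quad\operatorname{Im}m>0,\qquad g=-\frac1{z+dm}=\frac m{1-m^2}.$$
On the infinite tree, the resolvent entry at distance $r$ is $g(-m)^r$. Its imaginary part tends to $\pi\phi_r(E)\kappa(E)$ as $\eta\to0$.

**Lemma 9.** *Fix $r$ and a point $E$ in the interior of $\Sigma$. There is $C=C(d,r,E)$ such that, for $0<\eta\le1$,*
$$\mathbb E\big\langle\min\{1,|G_{xy}-g(-m)^r|^2\}\big\rangle_r\le\frac C{N\eta}.$$

*Proof of Lemma 8.* Take $\eta=(NV)^{-1/2}$, so that $N\eta\to\infty$ and $V\eta\to0$. Let $f_{xy}(E)=\pi^{-1}\operatorname{Im}G_{xy}(E+\mathrm i\eta)$, and extend the density $\kappa$ by zero outside $\Sigma$.

Both $f_{xx}$ and $\kappa$ are probability densities, so
$$\ell_x:=\|f_{xx}-\kappa\|_1=2\int(\kappa-f_{xx})_+\,dE .$$
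Lemma 9 and dominated convergence give $\mathbb E\langle\ell_x\rangle_0\to0$. Next, $|f_{xy}|\le(f_{xx}+f_{yy})/2$, and $|\phi_r|\le1$ on $\Sigma$. Therefore
$$\|f_{xy}-\phi_r\kappa\|_1\le\int\min\{|f_{xy}-\phi_r\kappa|,2\kappa\}\,dE+\tfrac12(\ell_x+\ell_y).$$
Dominated convergence again gives $\mathbb E\langle\|f_{xy}-\phi_r\kappa\|_1\rangle_r\to0$.

It remains to remove the smoothing. Let $\omega(E)$ be the oscillation of $F$ on $[E-s,E+s]$, so that $\omega\le2$ and $\int\omega\,dE\le2sV$. The function $f_{xy}$ is the Poisson smoothing of $\sum_i[\mathbf v_i]_x[\mathbf v_i]_y\delta_{\lambda_i}$. Splitting the Poisson kernel at distance $s$ gives
$$\Big|F(S)_{xy}-\int Ff_{xy}\,dE\Big|\le\frac{2\eta}s+\int\omega\,\frac{f_{xx}+f_{yy}}2\,dE\le\frac{2\eta}s+2sV\|\kappa\|_\infty+\ell_x+\ell_y .$$
The bound is uniform in $F$. With $s=\sqrt{\eta/V}$, its mean tends to zero. ∎

*Proof of Lemma 9.* We work in the pairing model: each node has $d$ half-edges, and these are joined by a uniform perfect matching $\pi$. The resulting graph is simple with probability bounded below, and it is then uniform [15]. It thus suffices to prove the bound in this model.

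Until Step 5 we allow all $\eta>0$, and we put $\varepsilon=1/(N\eta)+1/N$. The equation for $m$ gives, uniformly in $\eta$,
$$|m|^2\le1/q,\qquad \eta+\operatorname{Im}m\ge c,\qquad |1-qm^2|\ge c,\qquad |\partial_zm|+|\partial_zg|\le C .$$

**Step 1: Cutting edges.** For a set $B$ of edges, let $D_B$ be the diagonal matrix that counts the half-edges of $B$ at each node. To *cut* $B$ is to delete its edges from $S$ and subtract $mD_B$. This amounts to attaching an infinite tree to each freed half-edge. Call the resulting matrix $S^B$, and let $G^B=(S^B-z)^{-1}$, which is complex symmetric. Call the endpoints of edges in $B$ *damped*.

The identity $\operatorname{Im}G^B=(G^B)^*(\eta+D_B\operatorname{Im}m)G^B$ implies that $\|G^B\|\le1/\eta$. It also implies that the block of $G^B$ on the damped nodes has norm at most $1/(\eta+\operatorname{Im}m)\le C$, and that
$$\|G^B\mathbf e_y\|^2\le C/\eta\qquad\text{for damped }y.\tag{7}$$

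Suppose that $|B|\le C$, and let $y,y'$ be damped. For an edge $e\notin B$, let $U$ be its set of endpoints, and write $\operatorname{av}_e=\frac2{Nd}\sum_{e\notin B}$. We claim that, for every matching,
$$\operatorname{av}_e\|G^{B+e}_{U,y}\|^2\le C\varepsilon,\qquad \operatorname{av}_e|G^{B+e}_{yy'}-G^B_{yy'}|\le C\varepsilon,\qquad \operatorname{av}_e\|(G^{B+e}-G^e)_{UU}\|\le C\varepsilon .\tag{8}$$

Indeed, $W=S^{B+e}-S^B=S^e-S$ is bounded and supported on $U\times U$. We have $G^{B+e}=(I-G^{B+e}W)G^B$, and $G^{B+e}_{UU}$ is bounded. Hence
$$\|G^{B+e}_{U,y}\|\le C\|G^B_{U,y}\|,\qquad |G^{B+e}_{yy'}-G^B_{yy'}|\le C\|G^B_{U,y}\|\,\|G^B_{U,y'}\| .$$
Summing over $e$ and using (7) proves the first two bounds.

For the third, use
$$G^{B+e}-G^e=(I-G^{B+e}W)(G^B-G)(I-WG^e).$$
The $U\times U$ block of this matrix has norm at most $C\|(G^B-G)_{UU}\|$. The matrix $G^B-G$ has bounded rank and norm at most $2/\eta$. Apply $\sum_e\|\mathbf a_U\|\|\mathbf b_U\|\le d\|\mathbf a\|\|\mathbf b\|$ to each term $\mathbf a\mathbf b^*$ of its singular value decomposition. This proves (8).

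For a half-edge $a$ at node $x$ that belongs to edge $e$, define the bounded quantity
$$\gamma_a=G^e_{xx}-g .$$
Let $u$ and $p$ be the averages of $\gamma_a$ and $|\gamma_a|^2$ over all half-edges. Steps 2 to 5 show that $\mathbb Ep\le C/(N\eta)$.

**Step 2: Switching.** Sample $\pi$ and a uniform non-backtracking walk of length $r$. If the walk is a path, its nodes carry $k=(r+1)(d-2)+2$ unused half-edges, which we list in uniformly random order as $b_1,\dots,b_k$. Sample also independent uniform half-edges $a_1,\dots,a_k$.

Call the sample *regular* if the nodes of the walk and those of the $3k$ half-edges $\pi b_i,a_i,\pi a_i$ are all distinct. This fails with probability $O(1/N)$. All quantities averaged below are bounded, so irregular samples contribute $O(\varepsilon)$.

On a regular sample, form $\pi'$ by pairing $b_i$ with $a_i$ and $\pi b_i$ with $\pi a_i$, and set $a_i'=\pi b_i$. Leave irregular samples unchanged. This map is an involution on a uniform sample space, so it preserves the distribution. The matchings $\pi$ and $\pi'$ give the same matrix once their $2k$ affected edges are cut. By the third bound in (8), applied to each of them,
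$$|u(\pi)-u(\pi')|+|p(\pi)-p(\pi')|\le C\varepsilon .\tag{9}$$

Let $B$ be the set of edges containing the $b_i$. Write $gI+Y$ for the block of $G^B$ on the nodes of $\pi b_1,\dots,\pi b_k$. Let $Y'$ be the same matrix for the switched sample, and put $\gamma_i=\gamma_{a_i}(\pi)$. We claim that
$$\mathbb E\|Y'-\operatorname{diag}(\gamma_1,\dots,\gamma_k)\|^2\le C\varepsilon .\tag{10}$$

To see this, let $\Gamma$ be the block, on the nodes of the $a_i$, of the resolvent with all $2k$ edges cut. In the switched sample, $\Gamma$ arises from $gI+Y'$ by cutting the $k$ independent uniform edges that contain the $a_i'$. The second bound in (8), applied $k$ times, gives $\mathbb E\|\Gamma-gI-Y'\|\le C\varepsilon$.

In the original sample, $a_i$ is uniform given $\pi$ and the other $2k-1$ edges. The third and first bounds in (8) give $\mathbb E|\Gamma_{ii}-g-\gamma_i|\le C\varepsilon$ and $\mathbb E|\Gamma_{ij}|^2\le C\varepsilon$ for $i\ne j$. Since all entries are bounded, (10) follows.

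**Step 3: Expansion at one node.** Take $r=0$, so that the walk is a node $o$ and $k=d$. On a regular sample, we claim that
$$\gamma_{b_1}=m^2\sum_{i=2}^dY_{ii}+O(\Delta),\qquad\Delta=\sum_{i\ne j}\big(|Y_{ij}|+|Y_{ii}||Y_{jj}|\big).\tag{11}$$

Restrict $Y$ to the indices $2,\dots,d$, and let $e$ be the edge of $b_1$. Let $\alpha$ be the entry of $G^e\mathbf e_o$ at $o$, and let $\boldsymbol\beta\in\mathbb C^q$ contain its entries at the remaining neighbors of $o$. The equation $(S^e-z)G^e\mathbf e_o=\mathbf e_o$, read at $o$ and away from $o$, gives
$$-(z+m)\alpha+\mathbf 1^{\mathsf T}\boldsymbol\beta=1,\qquad \boldsymbol\beta=-(gI+Y)(m\boldsymbol\beta+\alpha\mathbf 1).$$

Put $\boldsymbol\zeta=Y(m\boldsymbol\beta+\alpha\mathbf 1)$. The second equation becomes $\boldsymbol\beta=-m\alpha\mathbf 1-(1-m^2)\boldsymbol\zeta$, and the first then gives $\alpha=g+m\mathbf 1^{\mathsf T}\boldsymbol\zeta$. Substituting both into the definition of $\boldsymbol\zeta$,
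$$\boldsymbol\zeta=mY\mathbf 1+Z\boldsymbol\zeta=mY\mathbf 1+mZY\mathbf 1+Z^2\boldsymbol\zeta,\qquad Z=m(1-m^2)\,Y(\mathbf 1\mathbf 1^{\mathsf T}-I).$$

Every term of $Y(\mathbf 1\mathbf 1^{\mathsf T}-I)Y$ contains an off-diagonal entry of $Y$ or two distinct diagonal entries. Thus $\|ZY\|+\|Z^2\|\le C\Delta$. For small $\Delta$, this gives $\boldsymbol\zeta=mY\mathbf 1+O(\Delta)$ and proves (11). For $\Delta$ bounded below, (11) holds because all its terms are bounded.

**Step 4: Two moment relations.** Define $R$ by
$$\gamma':=\gamma_{b_1}(\pi')=m^2\sum_{i=2}^d\gamma_i+R .$$
Given $\pi$, the $\gamma_i$ are independent, with mean $u$ and second absolute moment $p$. Let $\chi=\chi(p(\pi))$, where $\chi$ is a Lipschitz function with values in $[0,1]$. In this step, only the constants in $O(\varepsilon)$ may depend on $\chi$. Applying (11) to the switched sample and using (10),
$$\mathbb E[\chi|R|^2]\le C\,\mathbb E[\chi p^2]+O(\varepsilon).\tag{12}$$

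The half-edge $b_1$ is uniform given $\pi'$. Invariance under switching and (9) therefore give
$$\mathbb E[\chi|u|^2]=\mathbb E[\chi\bar u\gamma']+O(\varepsilon)=qm^2\,\mathbb E[\chi|u|^2]+\mathbb E[\chi\bar uR]+O(\varepsilon).$$
Since $|1-qm^2|\ge c$, Cauchy–Schwarz and (12) yield $\mathbb E[\chi|u|^2]\le C\,\mathbb E[\chi p^2]+O(\varepsilon)$.

In the same way, $\mathbb E[\chi p]=\mathbb E[\chi|\gamma'|^2]+O(\varepsilon)$. Because $q\ge2$,
$$\mathbb E\Big[\Big|m^2\sum_{i=2}^d\gamma_i\Big|^2\,\Big|\,\pi\Big]=|m|^4\big(qp+q(q-1)|u|^2\big)\le\frac p2+|u|^2 .$$
Using $|a+b|^2\le\frac32|a|^2+3|b|^2$, we obtain
$$\mathbb E[\chi p]\le\tfrac34\,\mathbb E[\chi p]+\tfrac32\,\mathbb E[\chi|u|^2]+3\,\mathbb E[\chi|R|^2]+O(\varepsilon).$$

Hence $\mathbb E[\chi p]\le C_0\,\mathbb E[\chi p^2]+O(\varepsilon)$, with $C_0$ independent of $\chi$ and $\eta$. Set $\delta=1/(2C_0)$, and take $\chi=1$ on $[0,\delta/2]$ and $\chi=0$ beyond $\delta$. The quadratic term is absorbed, leaving
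$$\mathbb E\big[p\,\mathbb 1\{p\le\delta/2\}\big]\le C\varepsilon .\tag{13}$$

**Step 5: Continuity in $\eta$.** Since $p\le4/\eta^2$, there is a constant $\eta_0\ge1$ at which $p<\delta/4$ for every matching. The formula $\partial_zG^e=G^e(I+D_e\,\partial_zm)G^e$ and (7) give $|\partial_\eta p|\le C/\eta$ for $\eta\le\eta_0$.

If $p(\eta)>\delta/2$, then $p$ crosses $[\delta/4,\delta/2]$ between $\eta$ and $\eta_0$, and so
$$\int_\eta^{\eta_0}\mathbb 1\{\delta/4\le p(s)\le\delta/2\}\,\frac{ds}s\ge c .$$
By (13), this integral has mean at most $C\int_\eta^{\eta_0}ds/(Ns^2)\le C/(N\eta)$. Markov's inequality gives $\mathbb P(p>\delta/2)\le C/(N\eta)$. Together with (13) and the boundedness of $p$, this proves $\mathbb Ep\le C/(N\eta)$ for $\eta\le1$.

**Step 6: Restoring the edges.** Return to general $r$. By (10) and invariance under switching,
$$\mathbb E\|Y\|^2=\mathbb E\|Y'\|^2\le C/(N\eta).$$
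On a regular sample, let $U$ consist of the nodes of the walk and their $k$ outside neighbors, and let $W=(S-S^B)_{UU}$. The resolvent identity reads
$$(I+G^B_{UU}W)\,G_{UU}=G^B_{UU}.$$

Cutting $B$ separates the walk from the rest of the graph. Hence $G^B_{UU}=Q+(0\oplus Y)$, where $Q$ is the corresponding block for a path in the infinite tree. On the tree, $(I+QW)G^{\rm tree}_{UU}=Q$, and the inverse $(I+QW)^{-1}=I-G^{\rm tree}_{UU}W$ is bounded. Thus $\|G_{UU}-G^{\rm tree}_{UU}\|\le C\|Y\|$ whenever $\|Y\|$ is below a small constant. On every regular sample, it follows that
$$\min\{1,|G_{xy}-g(-m)^r|^2\}\le C\|Y\|^2 .$$
Taking expectations proves the lemma. ∎
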